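# Exact quantization without perfect recall: a dichotomy for multistage stochastic linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère showed that a multistage stochastic linear problem with independent random costs and deterministic constraints is equivalent to one with finitely many scenarios. Their decisions may depend on the whole past. We let each decision depend only on the current cost and a prescribed set of past costs, which keeps the problem linear, and we classify these memory patterns.

If the information sets are the root paths of a forest, exact quantization survives. Problems with fixed numbers of variables and constraints, and with costs uniform on rational polytopes, are then solved exactly in polynomial time.

For every other pattern, both conclusions fail. With two uniform random scalars, every effectively closed convex subset of a cube is the zero set of a nonnegative value function. In particular, for one fixed instance it is undecidable whether the value at a given rational state is zero. Moreover, with fixed numbers of variables and constraints, approximating the value to an accuracy given in binary is EXPTIME-complete. These failures already occur when the last of three decisions forgets the first cost.

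## 1. Introduction

### 1.1 Multistage stochastic linear programming with limited memory

Given an initial state $x\in\mathbb R^n$, we consider

$$
\begin{aligned}
V(x):=\inf_{(\boldsymbol y_t)_{t\in[T]}}\quad&\mathbb E\Big[\sum_{t=1}^T\boldsymbol c_t^\top\boldsymbol y_t\Big]\\
\text{s.t.}\quad&\sum_{t=1}^TA_t\boldsymbol y_t+Bx\le b&&\text{a.s.}\\
&\boldsymbol y_t\in[0,1]^{n_t},\qquad\sigma(\boldsymbol y_t)\subset\sigma(\boldsymbol c_\tau)_{\tau\in I_t}&&\forall t\in[T].
\end{aligned}\tag{1}
$$

The costs $\boldsymbol c_t$ are independent and integrable, and the other data are deterministic. The *memory pattern* $(I_t)_{t\in[T]}$ satisfies $t\in I_t\subset[t]$. The usual multistage problem has *perfect recall*, $I_t=[t]$. The reader may keep in mind the pattern

$$I_1=\{1\},\qquad I_2=\{1,2\},\qquad I_3=\{2,3\}.\tag{2}$$

Information concerns only exogenous noise. Hence (1) is a linear program over a space of policies, and $V$ is convex, for every pattern.

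The *format* of an instance consists of $T$, $n$, the $n_t$ and the number $q$ of rows of $b$. An instance is *rational* if $A_t,B,b$ are rational and each $\boldsymbol c_t$ is uniform on a rational polytope, possibly of lower dimension.

### 1.2 The exact quantization problem

**Definition.** A *quantization* replaces the costs by independent finitely supported costs $\check{\boldsymbol c}_t$. It is *partition-based* if each $\check{\boldsymbol c}_t$ is the conditional mean of $\boldsymbol c_t$ on the cells of a finite partition. It is *locally exact* at $x$ if it preserves $V(x)$, and *uniformly exact* if it preserves $V$.

Under perfect recall, Forcier, Gaubert and Leclère [1] construct a uniformly exact quantization. For fixed horizon and dimensions, and suitable cost laws, they deduce algorithms that are polynomial in the input size and in $\log(1/\varepsilon)$. This suggests two questions.

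1. Which memory patterns admit exact quantization?
2. When it fails, can another method still give polynomial time in fixed dimension?

### 1.3 Contribution

Set $I_0=\emptyset$. We call a pattern *arborescent* if every $t$ has a parent $p(t)<t$ with $I_t=I_{p(t)}\cup\{t\}$. Perfect recall is arborescent, and (2) is not. The positive half of the dichotomy is a short extension of [1].

**Theorem 1.** *For an arborescent pattern, $V$ is polyhedral and there is a partition-based uniformly exact quantization. For rational instances of fixed format and rational $x$, the value $V(x)$ is computable exactly in polynomial time.*

The main results show that no other pattern has these properties. Call a convex set $K\subset[0,1]^n$ *effectively closed* if
$$K=\{x\in[0,1]^n:\ell_m(x)\ge0\ \ \forall m\in\mathbb N\}$$
for a computable sequence of affine functions $\ell_m$ with integer coefficients.

**Theorem 2 (universality).** *Fix a non-arborescent pattern and an effectively closed convex set $K\subset[0,1]^n$. There is a rational instance, with two costs uniform on segments and the others deterministic, such that:*

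- *$V$ is finite and nonnegative on $[0,1]^n$, and its zero set there is $K$;*
- *no partition-based quantization is locally exact at any point of $K$.*

*In particular, some such instance has no uniformly exact quantization. For some such instance with $n=1$, the set $\{x\in\mathbb Q\cap[0,1]:V(x)=0\}$ is undecidable.*

No larger class of sets can occur: for every rational instance, $\{x\in[0,1]^n:V(x)\le0\}$ is effectively closed (Lemma 4).

**Theorem 3 (approximation).** *For every non-arborescent pattern there is a format, with $n=0$, for which the following promise problem is EXPTIME-complete. Given a rational instance of that format and a rational $\varepsilon>0$ in binary, distinguish $V\le\varepsilon$ from $V\ge2\varepsilon$. This holds even if every cost is uniform on a full-dimensional polytope.*

Since $\mathrm P\ne\mathrm{EXPTIME}$, Theorem 3 unconditionally rules out running time polynomial in the input size and $\log(1/\varepsilon)$. For pattern (2), our constraints link only consecutive decisions, as in [1]. The following table summarizes the dichotomy for rational instances.

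| | Arborescent pattern | Any other pattern |
|---|---|---|
| Exact quantization | always exists | can fail |
| Sets $\{V\le0\}\cap[0,1]^n$ | polytopes | all effectively closed convex sets |
| Testing $V(x)=0$, fixed format | polynomial | undecidable for some format |
| Accuracy $\varepsilon$, fixed format | polynomial | EXPTIME-complete for some format |

### 1.4 Earlier and new complexity results

Two-stage problems are $\sharp P$-hard [2, 3]. Buchheim [4] recently proved this with a single uniform random variable. He also gave a polynomial algorithm when the noise dimension and the number of recourse constraints are both fixed. The hard instances in these works grow in size, whereas ours have a fixed format.

Problem (1) is a static team problem in the sense of Radner [5]. The classical hardness results for teams [6, 7] use discrete decisions or nonconvex costs. Distributed synthesis has a dichotomy of a similar shape, based on information forks [8], but it concerns infinite horizons and logical specifications. To our knowledge, Theorems 2 and 3 have no earlier counterpart for linear problems of fixed format.

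We borrow three ideas.

- The penalty of Section 3.2 expresses the extremal case of Lorentz's theorem on the marginals of plane sets [9]. For monotone functions it is the Cramér, or energy, distance [10].
- The coding of counters by prime powers is Minsky's [11].
- Section 5 uses the theorem of Kalai, Raz and Rothblum on no-signaling proofs [12], which was applied to the hardness of linear programming in [13].

## 2. Exact and approximate quantization

### 2.1 Arborescent patterns

We use the one-step form of the exact quantization theorem of [1]. Let $\Phi(r,y)$ be a proper polyhedral convex function, with $y$ restricted to a cube. Then there is a finite partition of the cost space into relatively open polyhedra, on each of which
$$c\mapsto\min_y\ c^\top y+\Phi(r,y)$$
is affine, for every $r$ at which it is finite. One may classify $(c,1)$ by the arrangement of hyperplanes spanned by the constraint normals of the fibers of $\operatorname{epi}\Phi$. Indeed, these normals generate all normal cones of the fibers.

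*Proof of Theorem 1.* Let $C(t)$ be the set of children of $t$. Starting from the leaves, define for $r\in\mathbb R^q$

$$
\Phi_t(r,y)=\inf\Big\{\sum_{s\in C(t)}W_s(r_s):A_ty+\sum_{s\in C(t)}r_s\le r\Big\},\qquad
W_t(r)=\mathbb E\Big[\min_{y\in[0,1]^{n_t}}\boldsymbol c_t^\top y+\Phi_t(r,y)\Big].
$$

Suppose the $W_s$, $s\in C(t)$, are polyhedral and bounded below. Then so is $\Phi_t$, and its infimum is attained when finite. By the one-step result, $W_t$ is unchanged when $\boldsymbol c_t$ is replaced by its conditional means on a finite partition. Hence $W_t$ is also polyhedral and bounded below.

We show by induction that $W_t(r)$ is the optimal value of the problem on the subtree of $t$ with right-hand side $r$, and that this value is attained when finite.

Take a feasible policy and condition on $\boldsymbol c_t$. For $s\in C(t)$, let $Y_s$ be the sum of the $A_\tau\boldsymbol y_\tau$ over the subtree of $s$. The $Y_s$ are bounded and conditionally independent. Their componentwise conditional essential suprema $r_s$ therefore satisfy $A_t\boldsymbol y_t+\sum_sr_s\le r$. By induction, the conditional cost is at least $\boldsymbol c_t^\top\boldsymbol y_t+\sum_sW_s(r_s)$. Thus the policy costs at least $W_t(r)$.

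Conversely, on each cell choose $y$ and $(r_s)$ optimal for the conditional mean, and continue optimally in each subtree. This policy costs $W_t(r)$.

The same argument at the root gives
$$V(x)=\min\Big\{\sum_{s\in C(0)}W_s(r_s):Bx+\sum_sr_s\le b\Big\}.$$
So $V$ is polyhedral. The quantized problem has the same functions $W_t$, and hence the same $V$.

For a fixed format, the dimensions and the numbers of inequalities and cells in this recursion are bounded by constants. Fourier–Motzkin elimination then uses a bounded number of rational operations. The probabilities and conditional means of the cells are rational, and triangulation in fixed dimension computes them in polynomial time. ∎

### 2.2 Arbitrary patterns

Let $V^\delta$ be the value function after quantizing each cost on a grid of half-open cubes of side $\delta$. Put $\bar n=\sum_tn_t$.

**Lemma 4.** *For every pattern and every rational instance, $V\le V^\delta\le V+\bar n\delta$. Consequently, $\{x\in[0,1]^n:V(x)\le0\}$ is effectively closed, and for each fixed format the problem of Theorem 3 is in EXPTIME.*

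*Proof.* A policy of the quantized problem is a policy of (1) with the same cost. This proves the first inequality.

Given a policy of (1), set $\bar{\boldsymbol y}_t=\mathbb E[\boldsymbol y_t\mid\check{\boldsymbol c}_1,\dots,\check{\boldsymbol c}_T]$. By independence, it depends only on $(\check{\boldsymbol c}_\tau)_{\tau\in I_t}$. By convexity, it satisfies the constraints. Moreover,
$$\mathbb E[\check{\boldsymbol c}_t^\top\bar{\boldsymbol y}_t]=\mathbb E[\check{\boldsymbol c}_t^\top\boldsymbol y_t]\le\mathbb E[\boldsymbol c_t^\top\boldsymbol y_t]+n_t\delta.$$
This proves the second inequality.

It follows that $\{V\le0\}=\bigcap_{m\ge1}\{V^{1/m}\le\bar n/m\}$, an intersection of computable rational polyhedra. Finally, for $\delta=\varepsilon/(2\bar n)$, the quantized linear program has exponential size and decides the promise problem. ∎

## 3. Forcing monotonicity with two random costs

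### 3.1 Two agents

Let $\boldsymbol u,\boldsymbol v$ be independent and uniform on $[0,1]$. A *two-agent problem* has vector decisions $f(\boldsymbol u)$, $g(\boldsymbol v)$ and a recourse $e(\boldsymbol u,\boldsymbol v)$, all with coordinates in $[0,1]$. They are subject to deterministic linear constraints, which may involve $x$. The objective is
$$\mathbb E\big[c(\boldsymbol u)^\top f+c'(\boldsymbol v)^\top g+c''^\top e\big],$$
where $c$ and $c'$ are nonconstant affine maps. A feasible problem of this kind has an optimal policy, by weak compactness in $L^2$.

**Lemma 5.** *For every non-arborescent pattern, each two-agent problem can be written in the form (1).*

*Proof.* We claim that there are $i<j$ and stages $t,t'$ with
$$i,j\in I_t,\qquad j\in I_{t'},\qquad i\notin I_{t'}.$$
Suppose not. Then, whenever $i<j$ belong to a common information set, every information set containing $j$ contains $i$. Take $t$ with $I_t\ne\{t\}$ and put $s=\max(I_t\setminus\{t\})$. Applying this property with $j=s$ shows that each $i<s$ lies in $I_t$ if and only if it lies in $I_s$. So $I_t=I_s\cup\{t\}$, and the pattern is arborescent. This proves the claim.

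Put $f$ in $\boldsymbol y_i$ with cost $c(\boldsymbol u)$, $g$ in $\boldsymbol y_j$ with cost $c'(\boldsymbol v)$, and $e$ in $\boldsymbol y_t$ with cost $c''$. Put a copy of $g$ in $\boldsymbol y_{t'}$, at zero cost, and constrain it to equal $g$. Concatenate blocks if stages coincide, and make all other costs zero.

Then $f$ depends only on $\boldsymbol u$, because $j\notin I_i$. The copy forces $g$ to depend only on $\boldsymbol v$. The recourse observes both variables. ∎

For pattern (2), take $(i,j,t,t')=(1,2,2,3)$.

### 3.2 An order penalty

Let $h(s)=\alpha s+\beta$, with $\alpha>0$, map $[0,1]$ into itself. For measurable $f,g:[0,1]\to[0,1]$, define

$$D_h(f,g)=\mathbb E\Big[|f(\boldsymbol u)-g(\boldsymbol v)|-\operatorname{sgn}\big(\boldsymbol v-h(\boldsymbol u)\big)\big(g(\boldsymbol v)-f(\boldsymbol u)\big)\Big].$$

The integrand is nonnegative. Conditioning on each variable in turn gives

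$$D_h(f,g)=\mathbb E|f(\boldsymbol u)-g(\boldsymbol v)|+\mathbb E\big[(1-2h(\boldsymbol u))f(\boldsymbol u)\big]+\mathbb E\big[(1-2h^*(\boldsymbol v))g(\boldsymbol v)\big],\tag{3}$$

where $h^*(v)=\big((v-\beta)_+-(v-\beta-\alpha)_+\big)/\alpha$.

This is an admissible objective for a two-agent problem. The absolute value is represented by a recourse variable. For $y,\gamma\in[0,1]$, the positive parts are represented by

$$-(v-\gamma)_+\,y=\min_{0\le r\le y}(\gamma-v)r,\qquad (v-\gamma)_+\,y=(\gamma-v)_++\min_{y\le r\le1}(v-\gamma)r,\tag{4}$$

and $\mathbb E(\gamma-\boldsymbol v)_+=\gamma^2/2$ is a constant. Constants and linear terms in $x$ are paid through variables fixed to $1$ or to a coordinate of $x$.

**Lemma 6.**

1. *If $g$ is nondecreasing, then $D_h(g\circ h,g)=0$.*
2. *If $D_{\rm id}(f,g)\le\varepsilon$, then $f$ and $g$ are each within $4\sqrt\varepsilon$, in $L^1$, of their nondecreasing rearrangements.*
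3. *If $D_h(f,g)\le\varepsilon$, then $\|f-g\circ h\|_1\le4\sqrt{\varepsilon/\alpha}$.*

*Proof.* In case 1 the integrand vanishes almost everywhere.

For a measurable $E\subset[0,1]$, let $E^*=(1-|E|,1]$ and $\rho(E)=\int_{E^*}s\,ds-\int_Es\,ds$. The sets $E\setminus E^*$ and $E^*\setminus E$ have the same measure and lie on opposite sides of $1-|E|$. Hence $\rho(E)\ge|E\triangle E^*|^2/4$. Formula (3) gives

$$D_{\rm id}(\mathbb 1_E,\mathbb 1_G)=(|E|-|G|)^2+2\rho(E)+2\rho(G).$$

Apply this to $E=\{f>\tau\}$ and $G=\{g>\tau\}$, and integrate over $\tau\in[0,1]$. The left side integrates to $D:=D_{\rm id}(f,g)$. By Cauchy–Schwarz, the nondecreasing rearrangements $f^*,g^*$ satisfy

$$\|f-f^*\|_1\le\sqrt{2D},\qquad\|g-g^*\|_1\le\sqrt{2D},\qquad\|f^*-g^*\|_1\le\sqrt D.$$

This proves 2, and also $\|f-g\|_1\le4\sqrt D$.

Finally, restricting the nonnegative integrand to $\boldsymbol v\in h([0,1])$ gives $D_h(f,g)\ge\alpha D_{\rm id}(f,g\circ h)$. This proves 3. ∎

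### 3.3 Monotone systems

**Definition.** A *monotone system* with parameter $x\in[0,1]^n$ has finitely many unknown nondecreasing functions $F_j:[0,1]\to[0,1]$ and finitely many conditions. Each condition requires a function

$$H(s)=\sum_ka_kF_{j_k}(h_k(s))+\ell(x)\,\mathbb 1_{s>p}\tag{5}$$

to be nondecreasing, up to a null set, on an open interval $J\subset(0,1)$. Here $p\in J$, the function $\ell$ is affine, and the $h_k$ are increasing affine maps with $h_k(J)\subset[0,1]$. All data are rational, and the $a_k$ may have either sign.

An *$\eta$-solution* is a family of nondecreasing $F_j:[0,1]\to[0,1]$ for which each $H$ is within $\eta$, in $L^1(J)$, of a nondecreasing function.

**Proposition 7.** *From a monotone system one can compute, in polynomial time, a rational number $C$ and a rational two-agent problem with the following properties.*

1. *Its value $V$ is finite and nonnegative on $[0,1]^n$.*
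2. *If the system is solvable at $x$, then $V(x)=0$.*
3. *For each $x\in[0,1]^n$, the system has a $C\sqrt{V(x)}$-solution.*
4. *In a policy of cost zero, certain coordinates of $g$ agree almost everywhere with a solution.*

*The format depends only on $n$ and on the numbers of unknowns, conditions and terms.*

*Proof.* Reparametrize each $J$ affinely by $(0,1)$. Then every $h_k$ maps $[0,1]$ into itself. Write $\ell(x)=\sum_{i=0}^n\ell_ix^i$, where $x^0=1$ and $x^1,\dots,x^n$ are the coordinates of $x$.

The objective is a sum of nonnegative penalties. For each unknown $F_j$, introduce scalar decisions $f_j(\boldsymbol u)$ and $g_j(\boldsymbol v)$, with penalty $D_{\rm id}(f_j,g_j)$. For each condition (5), introduce the following further decisions.

- For each $k$, a decision $f'_k(\boldsymbol u)$, with penalty $D_{h_k}(f'_k,g_{j_k})$.
- For $0\le i\le n$, a decision $\sigma_i(\boldsymbol u)\in[0,x^i]$, with penalty
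$$\mathbb E[(p-\boldsymbol u)\sigma_i]+\tfrac12(1-p)^2x^i=\mathbb E\big[|\boldsymbol u-p|\,|\sigma_i-x^i\mathbb 1_{\boldsymbol u>p}|\big].$$
- A decision $g'(\boldsymbol v)$, with penalty $D_{\rm id}\big(\tfrac12+\tfrac{\hat H}{2A},\,g'\big)$, where
$$\hat H=\sum_ka_kf'_k+\sum_i\ell_i\sigma_i,\qquad A=1+\sum_k|a_k|+\sum_i|\ell_i|.$$

By (3) and (4), this is a two-agent problem of the stated format, and property 1 holds.

Given a solution, take $f_j=g_j=F_j$, $f'_k=F_{j_k}\circ h_k$, $\sigma_i=x^i\mathbb 1_{\boldsymbol u>p}$ and $g'=\frac12+\frac H{2A}$. Every penalty vanishes by Lemma 6(1). This proves property 2.

Now take a policy of cost $\varepsilon$, so that each penalty is at most $\varepsilon$. Let $F_j=g_j^*$, and let $\alpha\le1$ be the smallest slope of the $h_k$. Lemma 6 gives

$$\|f'_k-F_{j_k}\circ h_k\|_1\le4\sqrt{\varepsilon/\alpha}+4\sqrt\varepsilon/\alpha\le8\sqrt\varepsilon/\alpha.$$

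Splitting according to whether $|u-p|\le\sqrt\varepsilon$ gives $\|\sigma_i-x^i\mathbb 1_{u>p}\|_1\le3\sqrt\varepsilon$. Thus $\|H-\hat H\|_1\le8A\sqrt\varepsilon/\alpha$.

By Lemma 6(2), $\hat H$ is within $8A\sqrt\varepsilon$ of a nondecreasing function. Returning to the original interval $J$ only decreases $L^1$ distances. So we may take for $C$ the largest value of $16A/\alpha$ over all conditions. An optimal policy gives property 3, and the case $\varepsilon=0$ gives property 4. ∎

## 4. Universality of the value functions

The jumps of a monotone function can store an infinite array. Rescaling the argument then shifts the array.

### 4.1 Linear inequalities on a lattice

A *face* of $\mathbb N^d$ is obtained by setting some coordinates to zero. A *lattice system* has finitely many unknown arrays $z_j:\mathbb N^d\to[0,1]$ and finitely many rational conditions

$$\sum_ka_k\,z_{j_k}(\nu+e_k)\ge\beta\qquad\forall\nu\in S,\tag{6}$$

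where $S$ is a face and $e_k\in\mathbb N^d$. The right side is constant, except that it may be affine in $x$ when $S=\{0\}$.

**Lemma 8.** *For each lattice system there is a monotone system that is solvable for exactly the same $x\in[0,1]^n$. One of its unknowns has infinitely many jumps in every solution.*

*Proof.* Use the complements $\bar z_j=1-z_j$ to rewrite (6) in *covering form*: all $a_k$ are positive, and each term involves either $z_{j_k}$ or $\bar z_{j_k}$. Discard the conditions whose right side is then a nonpositive constant.

Choose distinct primes $p_1,\dots,p_d$, write $p^\nu=\prod_ip_i^{\nu_i}$, and put

$$s_\nu=\frac1{2p^\nu},\qquad\omega_\nu=2^{-d-|\nu|}.$$

The points $s_\nu$ are distinct, and $\sum_\nu\omega_\nu=1$.

Introduce an unknown $N_S$ for each face, with $N:=N_{\mathbb N^d}$, and unknowns $F_j,\bar F_j$ for each array. Require the following functions to be nondecreasing on $(0,1)$:

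$$N_S(s)-2^{-d}\mathbb 1_{s>1/2},\qquad2N_S(s/p_i)-N_S(s),\qquad N-F_j-\bar F_j.\tag{7}$$

In the second family, $i$ ranges over the coordinates that are free on $S$. For each covering condition, also require

$$\sum_ka_k2^{|e_k|}\tilde F_k(s/p^{e_k})-\beta N_S(s)\tag{8}$$

to be nondecreasing. Here $\tilde F_k$ is $F_{j_k}$ or $\bar F_{j_k}$, according to the term. When $S=\{0\}$, replace $\beta N_S(s)$ by $2^{-d}\beta(x)\mathbb 1_{s>1/2}$.

Given a solution $z$, take

$$N_S=\sum_{\nu\in S}\omega_\nu\mathbb 1_{s>s_\nu},\qquad F_j=\sum_\nu\omega_\nu z_j(\nu)\mathbb 1_{s>s_\nu},\qquad\bar F_j=N-F_j.$$

Then (7) holds. The derivative of (8) is a purely atomic measure. Its mass at $s_\nu$, for $\nu\in S$, is nonnegative by (6). At all other points only the nonnegative terms contribute. So (8) is nondecreasing.

Conversely, take a solution of the monotone system. By (7) and induction on $|\nu|$, the jump of $N_S$ at $s_\nu$ is at least $\omega_\nu$ for every $\nu\in S$. Since $N$ takes values in $[0,1]$, its jumps at the $s_\nu$ are exactly the $\omega_\nu$.

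Let $\omega_\nu z_j(\nu)$ be the jump of $F_j$ at $s_\nu$. By (7), $z_j(\nu)\in[0,1]$, and the jump of $\bar F_j$ there is at most $\omega_\nu(1-z_j(\nu))$. Taking the jump of (8) at $s_\nu$ now gives the covering condition at $\nu$. ∎

### 4.2 Counter machines

*Proof of Theorem 2.* Let $(\ell_m)$ define $K$. Let $\Sigma$ be the finite set of affine functions on $\mathbb R^n$ whose coefficients lie in $\{-1,0,1\}$. Expanding the coefficients in binary, we can compute from $m$ a word $\lambda_1\cdots\lambda_R$ over $\Sigma$ with

$$\sum_{r=1}^R2^{-r}\lambda_r=2^{-R}\ell_m.$$

Counter machines compute all computable functions [11]. So there is a machine with $d$ counters that, started in state $\kappa_0$ with counters $(m,0,\dots,0)$, prints this word and halts.

We build a lattice system. Let $\epsilon_1,\dots,\epsilon_d$ be the unit vectors. Introduce a vector array $X:\mathbb N^d\to[0,1]^n$ with
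$$X(0)=x,\qquad X(\nu+\epsilon_i)=X(\nu).$$
For each state $\kappa$, introduce an array $z_\kappa$ with values in $[-n-1,n+1]$, which we rescale affinely to $[0,1]$. Impose the following equations, according to the instruction at $\kappa$.

- *Increment counter $i$ and go to $\kappa'$:* $z_\kappa(\nu)=z_{\kappa'}(\nu+\epsilon_i)$ for all $\nu$.
- *If counter $i$ is positive, decrement it and go to $\kappa'$; otherwise go to $\kappa''$:* $z_\kappa(\nu+\epsilon_i)=z_{\kappa'}(\nu)$ for all $\nu$, and $z_\kappa(\nu)=z_{\kappa''}(\nu)$ when $\nu_i=0$.
- *Print $\lambda$ and go to $\kappa'$:* $z_\kappa(\nu)=\frac12\big(\lambda(X(\nu))+z_{\kappa'}(\nu)\big)$ for all $\nu$.
- *Halt:* $z_\kappa(\nu)=0$ for all $\nu$.

Finally, impose $z_{\kappa_0}(m,0,\dots,0)\ge0$ for all $m$.

In any solution $X\equiv x$. Following the computation on input $m$ gives $z_{\kappa_0}(m,0,\dots,0)=2^{-R}\ell_m(x)$. Hence $x\in K$.

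Conversely, let $x\in K$. Set $z_\kappa(\nu)=\sum_r2^{-r}\lambda_r(x)$, where the sum runs over the finite or infinite word printed from the configuration $(\kappa,\nu)$. These values lie in $[-n-1,n+1]$ and solve the system.

Lemma 8, Proposition 7 and Lemma 5 now give an instance whose nonnegative value function has zero set $K$.

Suppose a partition-based quantization were locally exact at some $x\in K$. Its optimal policy would be a policy of (1) that has cost zero and takes finitely many values. By Proposition 7(4), the unknown $N$ would then take finitely many values almost everywhere. This contradicts Lemma 8.

For the last two assertions, first take for $K$ the disc inscribed in $[0,1]^2$. Finitely supported costs give a polyhedral value function, whose zero set cannot be a disc. So this instance has no uniformly exact quantization.

Next take $K=[\theta,1]$, with $\theta=\sum_{m\in\mathcal H}4^{-m-1}$ and $\mathcal H$ the halting set. This interval is effectively closed, because $\theta$ is the limit of a computable increasing sequence of rationals. Deciding whether $V(x)=0$ for rational $x$ would let us compute $\theta$ by bisection, and hence decide $\mathcal H$. ∎

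## 5. Complexity of approximation

We now need a simulation in which errors grow by at most a factor $2^{\mathrm{poly}}$. We first store exponentially many variables on a grid. We then encode a linear program that remains hard under small errors.

### 5.1 Linear inequalities on a finite grid

Fix an integer $\Gamma\ge2$. A *grid system* has an unknown $z:\{0,\dots,M-1\}\to[0,1]$ and conditions

$$\sum_ka_k\,z(\alpha_ki+\beta_k)\ge\beta\qquad\text{for all integers }i\in[l,r],\tag{9}$$

where $\alpha_k\in\{1,\Gamma\}$ and all indices are in range. The numbers of conditions and terms are fixed, as are the $a_k$ and $\beta$. The integers $M\ge2$, $l$, $r$ and $\beta_k$ form the input and are written in binary.

**Lemma 9.** *From a grid system one can compute, in polynomial time, a monotone system with a fixed number of unknowns, conditions and terms, such that:*

1. *a solution of the grid system gives a solution of the monotone system;*
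2. *an $\eta$-solution of the monotone system gives an array $z$ that violates each inequality (9) by at most $O(M^4\eta)$.*

*Proof.* Put (9) in covering form, with $\beta>0$, as in Lemma 8. Let $s_i=(i+\frac12)/M$. The unknowns are $N,F,\bar F$. Require

$$N-\tfrac1M\mathbb 1_{s>s_0},\qquad N(s+\tfrac1M)-N(s),\qquad N-F-\bar F\tag{10}$$

to be nondecreasing on $(0,1)$, $(0,1-\frac1M)$ and $(0,1)$ respectively. For each covering condition, require

$$\sum_ka_k\tilde F_k(h_k(s))-\beta N(s)\tag{11}$$

to be nondecreasing on $\big(s_l-\frac1{2\Gamma M},\,s_r+\frac1{2\Gamma M}\big)$. Here $\tilde F_k$ is $F$ or $\bar F$, and $h_k$ is the affine map of slope $\alpha_k$ with $h_k(s_i)=s_{\alpha_ki+\beta_k}$. It sends this interval into $[0,1]$.

Given a solution $z$, take $N=\frac1M\sum_i\mathbb 1_{s>s_i}$, $F=\frac1M\sum_iz(i)\mathbb 1_{s>s_i}$ and $\bar F=N-F$. Comparing atoms, as in Lemma 8, proves 1.

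For 2, use the tent functions

$$\varphi_i(s)=(1-2M|s-s_i|)_+,\qquad\psi_i(s)=(1-2\Gamma M|s-s_i|)_+,$$

and put $\theta=2\Gamma M\eta$. If $H$ is within $\eta$ of a nondecreasing function on $J$, integration by parts gives $\int\phi\,dH\ge-\theta$ for each of these tents $\phi$ that vanishes outside $J$.

The first two conditions in (10) therefore give
$$\int\psi_i\,dN\ge\frac1M-M\theta\qquad\text{for all }i.$$
We have $\varphi_i\ge\psi_i$ and $\sum_i\varphi_i\le1$, and $dN$ has mass at most $1$. It follows that $\int\varphi_i\,dN\le\frac1M+M^2\theta$.

Set $y(i)=M\int\varphi_i\,dF$ and $\bar y(i)=M\int\varphi_i\,d\bar F$. The third condition in (10) gives $y+\bar y\le1+2M^3\theta$. Thus $z:=\min(y,1)$ satisfies
$$y\le z+2M^3\theta,\qquad\bar y\le1-z+2M^3\theta.$$

Since $\alpha_k\le\Gamma$, we have $\psi_i\circ h_k^{-1}\le\varphi_{\alpha_ki+\beta_k}$. Testing (11) against $\psi_i$, for $i\in[l,r]$, gives

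$$\sum_ka_k\,\tilde y_k(\alpha_ki+\beta_k)\ge\beta(1-M^2\theta)-M\theta,$$

where $\tilde y_k$ is $y$ or $\bar y$. Substituting the bounds on $y$ and $\bar y$ proves 2. ∎

### 5.2 No-signaling strategies

A *strategy* for $m$ provers is a family of probability distributions $\pi(\cdot\mid Q)$ on answer tuples $R$, indexed by question tuples $Q$. Both tuples lie in $(\{0,1\}^\lambda)^m$. The strategy is *no-signaling* if, for each $j$, the sum $\sum_{R_j}\pi(R\mid Q)$ does not depend on $Q_j$.

We use the following theorem of Kalai, Raz and Rothblum [12].

> Every language in EXPTIME has a one-round probabilistic polynomial-time verifier, with $m$ and $\lambda$ polynomial in the input length, with the following properties. On a positive input, some no-signaling strategy is accepted with probability at least $2/3$. On a negative input, every no-signaling strategy is accepted with probability at most $1/3$.

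Fix such a verifier for an EXPTIME-complete language. Let $Q(\varrho)$ be its questions and $\operatorname{acc}(\varrho,R)\in\{0,1\}$ its verdict when its coins are $\varrho$. Consider the following *tests* on an array $\pi$ with entries in $[0,1]$, where all expectations are uniform:

$$
\begin{aligned}
2^{-m\lambda}&\ge\mathbb E_R\,\pi(R\mid Q),\\
\mathbb E_{R_j}\pi(R\mid Q)&\ge\mathbb E_{R_j}\pi(R\mid Q')\quad\text{whenever $Q,Q'$ differ only in position }j,\\
\mathbb E_{\varrho,R}\big[\operatorname{acc}(\varrho,R)\,\pi(R\mid Q(\varrho))\big]&\ge2^{-m\lambda-1}.
\end{aligned}\tag{12}
$$

**Lemma 10.** *On a positive input, (12) has a solution. If some array violates each test by at most $\eta$, and $\zeta:=2^{m\lambda}3^{m+1}\eta<1/8$, then the input is positive.*

*Proof.* The first assertion follows from the theorem. For the second, let $Q^j$ be $Q$ with $Q_j$ replaced by the zero word, and define

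$$(\Pi_j\pi)(R\mid Q)=\pi(R\mid Q)+\mathbb E_{R_j}\pi(R\mid Q^j)-\mathbb E_{R_j}\pi(R\mid Q).$$

The operators $\Pi_j$ commute, since they act on different pairs $(R_j,Q_j)$. Each has norm at most $3$ for the supremum norm, and its image satisfies the $j$-th no-signaling equation. Also $\|\Pi_j\pi-\pi\|_\infty\le\eta$.

By telescoping, $\|\Pi_1\cdots\Pi_m\pi-\pi\|_\infty\le3^m\eta$. Hence $\hat\pi=\Pi_1\cdots\Pi_m\pi+3^m\eta$ satisfies all the no-signaling equations, and
$$\pi\le\hat\pi\le\pi+2\cdot3^m\eta.$$
Its mass $\sum_R\hat\pi(R\mid Q)$ is independent of $Q$ and is at most $1+\zeta$. Its accepted mass, averaged over $\varrho$, is at least $\frac12-\zeta$. After normalization, it is a no-signaling strategy accepted with probability at least $(\frac12-\zeta)/(1+\zeta)>\frac13$. ∎

### 5.3 Proof of Theorem 3

Membership in EXPTIME is Lemma 4. We prove hardness in four steps.

*Step 1: a machine for the tests.* Each test has the form $\mathcal A\ge\mathcal B$. Each side is the expectation of a term that can be sampled in polynomial time with fair coins, and that equals $0$, $1$ or an entry of $\pi$.

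Consider a fixed polynomial-time machine with universal and random binary branching. It first selects a test by universal branching. It then tosses a coin and samples either a term of $\mathcal A$, or one minus a term of $\mathcal B$. It halts in one of four states:

- $\mathsf{zero}$ or $\mathsf{one}$, if the result is that constant;
- $+$, if the result is $\pi(R\mid Q)$;
- $-$, if the result is $1-\pi(R\mid Q)$.

In the last two cases, it leaves a canonical encoding of $(R,Q)$ on an otherwise blank tape.

Implement this machine on a circular tape of polynomial length $L$, over a fixed alphabet $\{0,\dots,\Gamma-1\}$. Each step reads and deletes the first symbol, appends a symbol, and changes state. With a marker for the origin, this simulates an ordinary tape with polynomial overhead. Deterministic steps are treated as random steps with two equal successors.

Number the configuration $(\kappa,w)$ by
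$$i=\kappa\Gamma^L+\sum_{j=1}^Lw_j\Gamma^{L-j}.$$
The configurations with a given state and first symbol form an interval. On this interval, each of the two successors $i_0,i_1$ has the form $\Gamma i+\text{constant}$.

*Step 2: a grid system.* Impose

$$
\begin{aligned}
&z(i)\le\tfrac12\big(z(i_0)+z(i_1)\big)&&\text{in random states},\\
&z(i)\le z(i_0),\quad z(i)\le z(i_1)&&\text{in universal states},\\
&z(\mathsf{zero},w)\le0,\quad z(+,w)+z(-,w)\le1&&\text{for all }w,\\
&z(i_{\rm start})\ge\tfrac12.
\end{aligned}
$$

This is a grid system, and $\log M$ is polynomial in the input length.

Suppose that $\pi$ solves (12). Give each reachable halting configuration the value it represents. Extend to the other reachable configurations by backward induction, using averages and minima. Set $z=0$ on unreachable configurations. Then $z(i_{\rm start})$ is the minimum of $(\mathcal A+1-\mathcal B)/2$ over all tests, so the grid system is satisfied.

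Conversely, suppose that $z$ violates each inequality by at most $\eta'$. Define $\pi(R\mid Q)=z(+,w)$, where $w$ encodes $(R,Q)$. Let $\tau$ bound the running time. Following the computation for any test gives

$$\tfrac12\le\tfrac12(\mathcal A+1-\mathcal B)+(\tau+2)\eta'.$$

So every test is violated by at most $2(\tau+2)\eta'$.

*Step 3: the gap.* Apply Lemma 9, Proposition 7 and Lemma 5. In polynomial time, we obtain a rational instance of fixed format. On a positive input, $V=0$.

On any input, we obtain an array that violates (12) by at most $O(\tau M^4C\sqrt V)$. The numbers $\log M$, $\log C$, $m$ and $\lambda$ are polynomially bounded. By Lemma 10, we can therefore compute $\varepsilon>0$, of polynomial bit length, such that $V>3\varepsilon$ on every negative input.

*Step 4: full-dimensional costs.* In each of the two random costs, leave one nonconstant coordinate unchanged. Add independent uniform perturbations in $[-\delta,\delta]$ to all other cost coordinates, at all stages, where $\delta=\varepsilon/\bar n$. Each cost is now uniform on a full-dimensional parallelotope.

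Old policies remain admissible, since $\boldsymbol u$ and $\boldsymbol v$ can be read from the unchanged coordinates. Conversely, conditioning a new policy on $(\boldsymbol u,\boldsymbol v)$ gives an admissible old policy, as in Lemma 4. In both directions the cost changes by at most $\varepsilon$. The new value is thus at most $\varepsilon$ on positive inputs, and greater than $2\varepsilon$ on negative inputs. ∎

**Remark (first-stage decisions).** It is no easier to find a nearly optimal decision. Let $V_1$ be the value of an instance from Theorem 3. Introduce a first-stage variable $x\in[0,1]$, replace $b$ by $xb$, and bound all decisions by $x$. The value function becomes $xV_1$. An $\varepsilon/8$-optimal solution of $\min_x\big(V_1-\frac32\varepsilon\big)x$ is at least $3/4$ if $V_1\le\varepsilon$, and at most $1/4$ if $V_1\ge2\varepsilon$.

## 6. Conclusion

Among the memory patterns of (1), exact quantization extends from perfect recall to forests and no further. For every other pattern, two uniform scalars suffice to make exact evaluation undecidable, although the problem remains linear. Grid quantization still gives accuracy $\varepsilon$ for rational instances of fixed format, in time polynomial in the input size, the range of the costs and $1/\varepsilon$. Theorem 3 shows that no method achieves time polynomial in the input size and $\log(1/\varepsilon)$.

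Theorem 2 uses costs supported on segments. We do not know whether it also holds for costs with densities.

## References

1. M. Forcier, S. Gaubert, V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.* 34 (2024), 533–562. Presented at ECSO-CMS, Venice, 2022.
2. M. Dyer, L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.* 106 (2006), 423–432.
3. G. A. Hanasusanto, D. Kuhn, W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.* 159 (2016), 557–569.
4. C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028 (2026).
5. R. Radner. Team decision problems. *Ann. Math. Statist.* 33 (1962), 857–881.
6. J. N. Tsitsiklis, M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control* 30 (1985), 440–446.
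7. C. H. Papadimitriou, J. N. Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.* 24 (1986), 639–654.
8. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *Proc. LICS* (2005).
9. G. G. Lorentz. A problem of plane measure. *Amer. J. Math.* 71 (1949), 417–426.
10. G. J. Székely, M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143 (2013), 1249–1272.
11. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
12. Y. T. Kalai, R. Raz, R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. *J. ACM* 69 (2022). Preliminary version in *Proc. STOC* (2014).
13. Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. *Proc. ITCS* (2016).
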